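\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,tikz,fullpage}

\newcommand{\pOne}{\ensuremath{\mathcal{P}_1}}
\newcommand{\pTwo}{\ensuremath{\mathcal{P}_2}}
\newcommand{\M}{\ensuremath{\mathcal{M}}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Start}{\mathsf{start}}
\newcommand{\End}{\mathsf{end}}
\newcommand{\exit}{\mathsf{exit}}
\newcommand{\enc}[1]{\langle #1\rangle}
\let\doendproof\endproof
\renewcommand\endproof{~\hfill\qed\doendproof}
\renewcommand{\arraystretch}{1.2}

\title{One Short Reduction for Total-Payoff and Bounded Window Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We study two-player games on finite graphs weighted by integer vectors.
Chatterjee, Doyen, Randour and Raskin proved that total-payoff games are
undecidable in five dimensions. We give a shorter proof that needs only three
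dimensions and relies only on the halting problem for two-counter machines. It
has no clock dimension, no duplicated counters and no punishing sinks: the phase
that empties the counters does all the checking. With one more edge and adjusted
weights, the same game shows that the bounded window mean-payoff problem is
undecidable in three or more dimensions. This replaces the separate reduction by
which those authors proved it non-primitive recursive hard, and answers their
question about its decidability.
\end{abstract}

\section{Introduction}

\noindent{\bf Total-payoff games.}
Two players move a token forever along the edges of a finite graph, and each
edge adds an integer vector to a running sum. In a total-payoff game, player~1
wants the limit inferior, or the limit superior, of this sum to meet a threshold
in every dimension. The result with which Chatterjee, Doyen, Randour and Raskin
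open their paper is that the winner cannot be decided in five
dimensions~\cite[Thm.~1]{CDRR}.

\smallskip\noindent{\bf Window objectives.}
The same paper proposes window objectives as a substitute. They require each
loss in the running sum to be recovered within a limited number of steps. If the
limit is given, the games are decidable. If it is existentially quantified, we
get the \emph{bounded window} problem. In multiple dimensions, this problem was
shown to have no primitive recursive algorithm, and its decidability was left
open~\cite[Thm.~5]{CDRR}.

\smallskip\noindent{\bf Our contributions.}
We derive both impossibility theorems, in stronger forms, from one construction
(Table~\ref{tab}). We do not revisit the results of~\cite{CDRR} on fixed windows
or on one-dimension games.

\begin{enumerate}
\item \emph{Total-payoff.} Both variants are undecidable in every fixed dimension
$k\ge3$ (Theorem~\ref{thm:tp}). The proof in~\cite{CDRR} first extends a
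two-counter machine with a clean-up phase that empties its counters. It then
stores each counter twice, adds a clock dimension to force termination, and adds
four sinks to punish wrong moves. We keep the clean-up and drop the other three
devices. Player~2 may demand the clean-up after any move, and player~1 can
complete it exactly when that move was correct. A debt of one unit, repaid at the
end, does the work of the clock.

\item \emph{Bounded windows.} The bounded window problem and its direct variant
are undecidable in every fixed dimension $k\ge3$ (Theorem~\ref{thm:bw}). The
weaker bound in~\cite{CDRR} uses the hardness of termination for reset nets, two
alternating copies of a net simulator, and a dimension for each place. We just
let player~2 restart the total-payoff game.
\end{enumerate}

\begin{table}[htb]
\centering
\begin{tabular}{|l|l||c|c|c|}
\hline
objective & proof & reduction from & dimensions & conclusion\\
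\hline\hline
total-payoff & \cite[Thm.~1]{CDRR} & two-counter machines & 5 & undecidable\\
 & Thm.~\ref{thm:tp} & two-counter machines & \textbf{3} & undecidable\\
\hline
bounded window & \cite[Thm.~5]{CDRR} & reset nets with $p$ places & $p+3$
 & not primitive recursive\\
 & Thm.~\ref{thm:bw} & two-counter machines & \textbf{3} & \textbf{undecidable}\\
\hline
\end{tabular}
\vspace{2mm}
\caption{The earlier reductions and ours. Improvements are in bold.}
\label{tab}
\end{table}

\noindent{\bf Related work.}
Having one player simulate a machine while the other challenges his moves is
standard~\cite{ABO,BJK,CDRR}. Answering a challenge by emptying counters comes
from games whose goal is to reach the origin of~$\Z^2$. Our clean-up states are
essentially the gadgets of Reichert~\cite[Props.~1 and~3]{Rei} and the emptying
states of Niskanen, Potapov and Reichert~\cite{NPR}. Bouyer et al.~\cite{BHMRZ}
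reduce the games of~\cite{NPR} to three-dimension average-energy games, and we
borrow from them the passage from two exact counters to three inequalities.
Theorem~\ref{thm:tp} combines these ideas directly. It needs neither the chain of
reductions of~\cite{Rei} nor the sign flags and modular arithmetic
of~\cite{NPR}.

For windows, the loop on which player~2 waits before restarting is
from~\cite{CDRR}. Our argument that certain errors cannot recur forever is in the
spirit of proofs for lossy counter machines~\cite{Mayr}. Bounded window games are
known to be undecidable under partial observation~\cite{HPR}. With perfect
information, the multi-dimension problem is again listed as open
in~\cite{BHR}, and we know of no earlier solution.

\section{Preliminaries}

\noindent{\bf Game structures.}
A game $G=(S_1,S_2,E,k,w)$ is a finite directed graph without dead ends, with
states $S_1\uplus S_2$, edges $E$ and weights $w\colon E\to\Z^k$. Player
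$\mathcal{P}_i$ picks the next state when the token is in~$S_i$. A \emph{play} is
an infinite path $s_0s_1\ldots$ from a given initial state. Its running sum at
position $n$ is $T_n=\sum_{j<n}w(s_j,s_{j+1})$, with coordinates
$T_n(1),\ldots,T_n(k)$. Vectors are compared coordinatewise, and $0\in\N$.

\smallskip\noindent{\bf Strategies and objectives.}
A \emph{strategy} of $\mathcal{P}_i$ maps each prefix ending in $S_i$ to a
successor of its last state. Player \pOne{} \emph{wins} an objective, that is, a
set of plays, if he has a strategy all of whose consistent plays belong to it.
The \emph{infimum} and \emph{supremum total-payoff} objectives with threshold
$v\in\mathbb{Q}^k$ are $\liminf_n T_n\ge v$ and $\limsup_n T_n\ge v$, with limits
taken in each coordinate. The first implies the second. The \emph{threshold
problem} asks whether \pOne{} wins.

\smallskip\noindent{\bf Two-counter machines.}
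A machine \M{} has a finite set $Q$ of states, an initial state $q_0$, a halting
state $h$, and a set $\Delta$ of transitions between states. No transition
leaves~$h$. Every other state has, for some $i\in\{1,2\}$, either one outgoing
transition labeled $\mathsf{inc}_i$, or two, labeled $\mathsf{zero}_i$ and
$\mathsf{dec}_i$. In the latter case the machine takes $\mathsf{zero}_i$ if
counter $i$ is zero, and $\mathsf{dec}_i$ otherwise. A transition $t$ adds its
\emph{effect} $\delta_t$ to the counters. This is the $i$-th unit vector for
$\mathsf{inc}_i$, its opposite for $\mathsf{dec}_i$, and $(0,0)$ for
$\mathsf{zero}_i$. We say that \M{} \emph{halts} if its run from $q_0$ with
counters $(0,0)$ reaches~$h$. Whether a given machine halts is
undecidable~\cite{Min}. This is the only external result we use.

\section{Total-Payoff Objectives}
\label{sec:tp}

In this section, we build the game and prove the main theorem. A pair
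$c=(c_1,c_2)\in\Z^2$ is represented by
\[
\enc{c}=(-c_1,\,-c_2,\,c_1+c_2).
\]
The three coordinates sum to zero, so one of them is negative unless $c=(0,0)$.

\smallskip\noindent{\bf The game.}
Given \M, the game $G_\M$ has $S_1=Q\cup\{\Start,z_1,z_2\}$ and
$S_2=\Delta\cup\{\End\}$. It begins in $\Start$, whose only edge goes to $q_0$
with weight $(-1,0,0)$. Each transition $t$ from $q$ to $q'$ gives the edges
\[
q\xrightarrow{\;\enc{\delta_t}\;}t,\qquad
t\xrightarrow{\;0\;}q',\qquad
t\xrightarrow{\;0\;}\exit(t),
\]
where $\exit(t)=z_i$ if $t$ is labeled $\mathsf{zero}_i$, and $\exit(t)=h$
otherwise. We say that \pTwo{} \emph{interrupts} $t$ when he moves to $\exit(t)$.
The edges leaving $\End$ and the \emph{clean-up states} $h,z_1,z_2$ are
(Fig.~\ref{fig})
\begin{gather*}
h\xrightarrow{\enc{-1,0}}h,\qquad
z_1\xrightarrow{\enc{0,-1}}z_1,\qquad
z_2\xrightarrow{\enc{-1,0}}z_2,\\
h\xrightarrow{\;0\;}z_1,\qquad
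z_1\xrightarrow{(1,0,0)}\End,\qquad
z_2\xrightarrow{(1,0,0)}\End,\qquad
\End\xrightarrow{\;0\;}\End.
\end{gather*}

\begin{figure}[htb]
\centering
\begin{tikzpicture}[->,>=stealth,
  one/.style={draw,circle,minimum size=8mm},
  two/.style={draw,rectangle,minimum size=8mm}]
\node[one] (h) at (0,0) {$h$};
\node[one] (a) at (2.8,0) {$z_1$};
\node[two] (e) at (5.6,0) {$\End$};
\node[one] (b) at (8.4,0) {$z_2$};
\path (h) edge[loop above] node {$\enc{-1,0}$} (h)
      (a) edge[loop above] node {$\enc{0,-1}$} (a)
      (b) edge[loop above] node {$\enc{-1,0}$} (b)
      (e) edge[loop above] node {$0$} (e)
      (h) edge node[above] {$0$} (a)
      (a) edge node[above] {$(1,0,0)$} (e)
      (b) edge node[above] {$(1,0,0)$} (e);
\end{tikzpicture}
\caption{The clean-up. Circles belong to \pOne. From $z_i$, he cannot change
counter $i$.}
\label{fig}
\end{figure}

The \emph{counter value} $c\in\Z^2$ of a prefix is the sum of the vectors $x$
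over its edges of weight~$\enc{x}$. The running sum is thus $\enc{c}-(1,0,0)$
strictly between $\Start$ and $\End$, and $\enc{c}$ in~$\End$.

Let $K_t=\{x\in\N^2\mid x_i=0\}$ if $t$ is labeled $\mathsf{zero}_i$, and
$K_t=\N^2$ otherwise. A transition $t$ chosen by \pOne{} is \emph{legal} if
$c\in K_t$ on arrival in~$t$. From a state of $Q\setminus\{h\}$ with $c\in\N^2$,
exactly one transition is legal, namely the one that \M{} takes. Hence the
simulation follows the run of \M{} as long as its transitions are legal.

\begin{lemma}
\label{lem:clean}
The following hold in $G_\M$.
\begin{enumerate}
\item[(a)] If \M{} halts, then for some $N$, \pOne{} has a strategy to reach
$\End$ within $N$ steps, with $c\in\N^2$ throughout and $c=(0,0)$ on arrival.
\item[(b)] If \pTwo{} interrupts an illegal transition, then the play cannot
reach $\End$ with $c=(0,0)$.
\end{enumerate}
\end{lemma}

\begin{proof}
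The vectors that \pOne{} can subtract from $c$ on his way from $\exit(t)$ to
$\End$ are exactly those of~$K_t$. This gives~(b). For~(a), he chooses legal
transitions. The clean-up is then entered either in $h$ with $c\in\N^2$, or in
$z_i$ with $c\in\N^2$ and $c_i=0$. In both cases he subtracts~$c$. If the run of
\M{} has $m$ transitions, this takes at most $m$ loops, so $N=3m+3$ suffices.
\end{proof}

\begin{theorem}
\label{thm:tp}
For every fixed $k\ge3$, the infimum and supremum total-payoff threshold problems
are undecidable in $k$-dimension games, even with threshold zero and weights in
$\{-1,0,1\}^k$.
\end{theorem}

\begin{proof}
Further dimensions can be filled with zeros, so let $k=3$. If \M{} halts, the
strategy of Lemma~\ref{lem:clean}(a) makes the running sum in $G_\M$ eventually
equal to $(0,0,0)$ forever, and \pOne{} wins both objectives.

If \M{} does not halt, let \pTwo{} interrupt at the first illegal transition, if
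any, and not before. There are three kinds of plays.
\begin{itemize}
\item The play follows the run of \M{} forever. From position~1 on, the first
coordinate is $-c_1-1\le-1$.
\item It loops forever in a clean-up state. The third coordinate tends to
$-\infty$.
\item It reaches $\End$. By Lemma~\ref{lem:clean}(b), $c\ne(0,0)$, so the final
sum $\enc{c}$ has a negative coordinate.
\end{itemize}
Each has a negative limit superior in some dimension, so \pOne{} wins neither
objective.
\end{proof}

The case $k=5$ is Theorem~1 of~\cite{CDRR}.

\section{Window Mean-Payoff Objective}

We recall the objective in Sec.~\ref{sec:def}, and apply our game to it in
Sec.~\ref{sec:bw}.

\subsection{Definition and a basic property}
\label{sec:def}

The \emph{window} at position $j$ in dimension $d$ \emph{closes within $l$ steps}
if $T_p(d)\ge T_j(d)$ for some $p$ with $j<p\le j+l$. A play satisfies the
\emph{bounded window mean-payoff} objective, for threshold zero, if there are
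$l\ge1$ and $i\ge0$ such that all windows at positions $j\ge i$, in all
dimensions, close within $l$ steps. The \emph{direct} variant requires
$i=0$~\cite{CDRR}. The corresponding problems ask whether \pOne{} wins.

Late in a winning play, no coordinate can stay below one of its earlier values
for long.

\begin{lemma}
\label{lem:dip}
Let a play satisfy the bounded window objective with parameters $l$ and~$i$. For
every $j\ge i$ and every dimension $d$, any $l$ consecutive positions after $j$
include a position $p$ with $T_p(d)\ge T_j(d)$. In particular, the running sum is
bounded below in every dimension.
\end{lemma}

\begin{proof}
Closing one window after another gives positions $j=j_0<j_1<\cdots$, with gaps at
most $l$, along which coordinate $d$ does not decrease. Any $l$ consecutive
positions after $j$ include one of them. The last claim follows by taking $j=i$,
as weights are bounded.
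\end{proof}

\subsection{Games with three dimensions}
\label{sec:bw}

Let $H_\M$ be obtained from $G_\M$ as follows. Double the third coordinate of
every weight, add an edge from $\End$ to $\Start$, and give weight $(0,0,1)$ to
both edges leaving $\End$ (the self-loop and the new edge).

A play now consists of \emph{rounds}, each beginning with a visit to $\Start$. We
measure $c$ from the beginning of the current round, so that
Lemma~\ref{lem:clean} applies to each round. Once a round has reached $\End$ and
taken $r\ge0$ edges leaving it, the weight of the round so far is
\begin{equation}
\label{eq:round}
(-c_1,\;-c_2,\;2(c_1+c_2)+r).
\end{equation}
The idea is that a positive counter leaves a window open while \pTwo{} waits in
$\End$. If no counter is positive and \pTwo{} restarts at once, the round gains
in the third dimension when $c=(0,0)$, and loses otherwise.

\begin{theorem}
\label{thm:bw}
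For every fixed $k\ge3$, the bounded window mean-payoff problem and its direct
variant are undecidable in $k$-dimension games, even with weights in
$\{-2,\ldots,2\}^k$.
\end{theorem}

\begin{proof}
Again it suffices to treat $k=3$. We show that in $H_\M$, \pOne{} wins the direct
objective if \M{} halts, and otherwise does not even win the bounded window
objective.

\smallskip\emph{Case (i): \M{} halts.} In every round, \pOne{} plays as in
Lemma~\ref{lem:clean}(a). Then any $N+1$ consecutive positions include a visit
to~$\End$. The first two coordinates of the running sum are never positive, and
are zero in $\End$, so their windows close within $N+1$ steps. The third
coordinate is $2(c_1+c_2)$ plus the number of edges taken from $\End$ since the
play began. The first term lies in $[0,2N]$, and the second grows by at least one
every $N+1$ steps. So these windows close within $2N(N+1)$ steps.

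\smallskip\emph{Case (ii): \M{} does not halt.} In round $n\ge1$, \pTwo{}
interrupts the first illegal transition or the $n$-th transition, whichever comes
first. In $\End$, he takes the self-loop $n$ times if $c_1>0$ or $c_2>0$, and not
at all otherwise. He then moves to $\Start$.

Suppose that a consistent play satisfies the objective with parameters $l$
and~$i$. By Lemma~\ref{lem:dip}, its third coordinate is bounded below. So it
does not loop forever in a clean-up state, and it has infinitely many rounds.
Consider any round $n\ge l$ that begins at a position $j\ge i$.
\begin{itemize}
\item If it had $n$ legal transitions, the first coordinate would be
$T_j(1)-c_1-1<T_j(1)$ at positions $j+1,\ldots,j+2n$, contrary to
Lemma~\ref{lem:dip}. So \pTwo{} interrupts an illegal transition, and
$c\ne(0,0)$ in $\End$ by Lemma~\ref{lem:clean}(b).
\item If $c_d>0$ in $\End$ for some $d\in\{1,2\}$, then by~\eqref{eq:round}
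coordinate $d$ would stay below $T_j(d)$ during the $n$ self-loops, again
contrary to Lemma~\ref{lem:dip}.
\end{itemize}
Hence $c_1+c_2\le-1$ in $\End$, and the round finishes with $r=1$.
By~\eqref{eq:round}, it lowers the third coordinate by at least one. This holds
for all but finitely many rounds, so that coordinate is unbounded below, a
contradiction.
\end{proof}

In particular, no primitive recursive algorithm solves the bounded window
problem, which is Theorem~5 of~\cite{CDRR}.

\begin{remark}
The definition lets $l$ depend on the play. The bound in Case~(i) does not. So,
for $k\ge3$, it is also undecidable whether \pOne{} can win with a single window
size for all plays.
\end{remark}

\section{Discussion}

\noindent{\bf Conclusion.}
Emptying two counters is enough to check every step of a two-counter machine, and
three dimensions are enough to check that the counters are empty. Played once,
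the resulting game proves total-payoff games undecidable. Played repeatedly, it
does the same for bounded window games.

\smallskip\noindent{\bf Future work.}
Both problems are decidable in one dimension (see~\cite{CDRR}). Our reduction
leaves two dimensions untouched, since two linear inequalities cannot single out
the origin of~$\Z^2$.

\end{document}
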